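# Sharp minimax distribution estimation for current status censoring of an unbounded lifetime

Claude

*Autonomous unpublished manuscript*

**Abstract:** Under current status censoring (CSC), the sharp constant of nonparametric distribution estimation is governed by the coefficient of difficulty $d=\int F(1-F)/g$, where $F$ is the distribution function of the lifetime and $g$ is the monitoring density. For an unbounded lifetime this integral may diverge, and no sharp theory has been available. We study shrinking Sobolev neighborhoods of a smooth pivot on the half-line, assuming a continuous positive $g$, tails that vary regularly on the quantile scale, and a mild bound on the hazard rate. The minimax mean integrated squared errors of the distribution function and the density are found exactly, unless the monitoring tail is lighter than an explicit threshold. Monotonicity of $F$ truncates the coefficient of difficulty. If the coefficient is finite or diverges slowly, Pinsker's constant survives. If it diverges like a power, a new constant given by a variational formula appears, and linear estimators miss the rate. Beyond the threshold we find the exponent of the rate (for the distribution function, under a condition ensuring that $1-F$ is square integrable). A data-driven estimator attains these bounds.

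**Keywords and phrases:** Adaptation, coefficient of difficulty, monotonicity, Pinsker constant, regular variation, survival analysis.

## 1. Introduction

The problem considered is estimation of the cumulative distribution function (cdf) $F$ and the density $f$ of a lifetime $X\in[0,\infty)$. The data are $n$ independent copies of $(Z,\Delta)$, where $\Delta=I(X\le Z)$ and the monitoring time $Z$ is independent of $X$ and has density $g$. The risk is the mean integrated squared error (MISE) over the whole half-line.

For variables supported on $[0,1]$ and $g$ bounded away from zero, Efromovich [7] found the sharp minimax constant. In [8] he attained it by a data-driven estimator that needs only a bounded derivative of $g$. The constant is Pinsker's [18], with the noise level replaced by the coefficient of difficulty
$$d=\int \frac{F(x)(1-F(x))}{g(x)}\,dx .$$
Section 7 of [8] leaves two related problems open: a sharp theory for unbounded $X$ and $Z$, and the case where a light monitoring tail makes $d$ diverge. Divergence is not exotic. It occurs when $X$ and $Z$ have the same exponential distribution.

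Let us review the closest literature. Pointwise theory for CSC is developed in [13,14], and adaptive series estimators in [4,5], where [4] includes bases with noncompact support. These papers do not treat sharp MISE constants. Sharp results for heteroscedastic regression [10] and CSC regression [9] have a finite coefficient of difficulty. Rates for regression with a vanishing design density are obtained in [1,11]. There the degeneracy is at isolated points and no shape constraint is present.

We show that a divergent coefficient of difficulty is truncated by the monotonicity of $F$. Far in the tail, the oscillations that make Pinsker's prior least favorable would produce a negative density. This happens beyond the point $x_n$ where the local window of the nonparametric maximum likelihood estimator equals the optimal smoothing bandwidth. Under Assumption 1 below, and for local Sobolev classes, there are three regimes.

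1. If $d$ is finite or diverges slowly, the minimax MISE is given by Pinsker's formula with the integral $d$ stopped at $x_n$.
2. If $d$ diverges like a power below a critical one, the risk comes from the vicinity of $x_n$, where smoothness and monotonicity are both active. We find its exact asymptotics. Estimators linear in the statuses lose a power of $n$, so matching a linear oracle, the method of [8,10], does not give even the rate.
3. From the critical power on, we find the exponent of the rate (for the cdf, with one more restriction on the tail).

In all three regimes the bounds are attained by an estimator that uses nothing but the data.

Several ideas are borrowed. Local minimax bounds follow Golubev [12]. Describing an exact constant by a Bayes problem with a moment constraint is the approach of Pinsker [18] and of Donoho and Johnstone [6]. That linear methods fail on spatially inhomogeneous classes is known from [6,16]. Adaptation by selection on a small second sample follows [15], with penalties in the spirit of [2]. Our comparison of blocks with fixed and with free ends is modeled on Dirichlet–Neumann bracketing.

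Section 2 gives the assumption and the lower bound, and Section 3 gives the estimator. Section 4 treats linear estimators and the third regime. Examples, proofs and open problems are in Sections 5, 6 and 7.

We write $S=1-F$ and $s=\lceil\ln n\rceil$. The norm of $L_2(J)$ is $\|\cdot\|_J$, and $J$ is omitted for the whole domain. Generic positive constants are $c$ and $C$. The relation $A\asymp B$ means $c\le A/B\le C$, and $A\approx B$ means $A/B=n^{o(1)}$. An event is *overwhelming* if its complement has probability $O(n^{-p})$ for every $p$, uniformly over the class considered.

## 2. Lower Bound

Fix an integer $\alpha\ge2$ and $Q>0$. The estimand is $F^{(\beta)}$ with $\beta\in\{0,1\}$, and $\gamma:=\alpha-\beta$. Let $F_0$ be a pivot cdf with density $f_0$ and survival function $S_0$. Define $x(u)$ by $S_0(x(u))=u$.

**Assumption 1.** *The monitoring density $g$ is continuous and positive on $[0,\infty)$. The pivot satisfies $F_0(0)=0$, $F_0^{(\alpha)}\in L_2[0,\infty)$, $f_0>0$ on $(0,\infty)$, and $f_0/S_0\le C(1+|\ln S_0|)^C$. As $u\downarrow0$, the functions $f_0(x(u))$ and $g(x(u))$ are regularly varying with indices $\nu$ and $\theta$, respectively.*

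The index $\nu$ is Parzen's tail exponent [17]. It is $1$ for exponential, gamma, Weibull, normal, lognormal and Gompertz tails, and $1+1/\xi$ for a Pareto tail of index $\xi$. The larger $\theta$ is, the more rarely the tail of $X$ is monitored. The hazard bound gives $\nu\ge1$, and integrability of $g$ gives $\theta\ge\nu-1$.

Let $\rho_n\to0$ with $\rho_n\approx1$; an example is $1/\ln\ln n$. The local class is
$$\mathcal F_n:=\{F\text{ a cdf}:\ F(0)=0,\ \|(F-F_0)^{(\alpha)}\|^2\le Q,\ |F-F_0|\le\rho_nS_0\}.$$
Set
$$R_n:=\inf_{\check F}\sup_{F\in\mathcal F_n}\mathbb E_F\|\check F-F^{(\beta)}\|^2,$$
where the infimum is over all oracle-estimators, which know $g$ and $\mathcal F_n$.

**The truncated coefficient of difficulty.** Put
$$\sigma^2:=F_0S_0/g,\qquad r:=f_0/\sigma,\qquad d(x):=\int_0^x\sigma^2(t)\,dt,$$
$$\lambda:=(\theta+\nu-2)_+,\qquad \kappa:=\nu+\frac{\theta-1}{2},\qquad \tau:=\frac{\lambda}{\kappa},\qquad \tau_\beta:=\frac{2+\beta}{3}.$$
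The functions $d(x(u))$ and $r(x(u))$ are regularly varying with indices $-\lambda$ and $\kappa$, and $0\le\tau<2$. The condition $\tau<\tau_\beta$ means $2\theta+\nu<5$ for the cdf and $\theta<3$ for the density.

Let $x_n$ be the largest solution of
$$\Big(\frac{\sigma^2(x)}{nf_0^2(x)}\Big)^{1/3}=\Big(\frac{d(x)}{n}\Big)^{1/(2\alpha+1)},\tag{2.1}$$
and set $u_n:=S_0(x_n)$, $d_n:=d(x_n)$ and $h_n:=(d_n/n)^{1/(2\alpha+1)}$. Equation (2.1) reads $r^{-2(2\alpha+1)}d^{-3}=n^{2\alpha-2}$, and the left side has a negative index in $u$. Hence $x_n$ exists for large $n$, and
$$nh_n^3r^2(x_n)=1,\qquad u_n\approx h_n^{(2\alpha-2)/(2\kappa-\lambda)},\qquad h_n\approx n^{-1/[2\alpha+1+2(\alpha-1)\lambda/(\nu+1)]}.\tag{2.2}$$

**The constant.** Let $\mathcal U(T,a)$ be the set of nondecreasing functions $w$ on the real line such that $w^{(\alpha)}\in L_2$, $w=0$ on $(-\infty,0]$ and $w=aT$ on $[T,\infty)$. Consider the white noise model
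$$dY(t)=w(t)\,dt+dB(t),\qquad 0\le t\le T.\tag{2.3}$$
For a finitely supported prior $\pi$ on $\mathcal U(T,a)$, let $\mathcal B(\pi)$ be the Bayes risk for estimating $w^{(\beta)}$ under squared $L_2[0,T]$ loss. Let $\mathcal E(\pi)$ be the prior mean of the *energy* $\|w^{(\alpha)}\|^2$. Define
$$\Psi(a):=\sup_{T,\pi}\frac{\mathcal B(\pi)-\mathcal E(\pi)}{T}.$$
This function depends only on $\alpha$ and $\beta$. By Lemma 6.2 it is concave and nondecreasing, and its limit at infinity is the Pinsker value
$$\psi:=\frac1\pi\int_0^1\omega^{2\beta}(1-\omega^\gamma)^2d\omega=\frac{2\gamma^2}{\pi(2\beta+1)(\alpha+\beta+1)(2\alpha+1)}.$$
Finally, set $K:=\psi$ if $\tau=0$ and $K:=\tau\int_0^\infty\Psi(a)a^{-\tau-1}da$ if $\tau>0$, and put
$$C^*:=\min_{z>0}\{Qz^{2\gamma}+Kz^{3\tau/2-2\beta-1}\}.$$

**Theorem 2.1 (Lower Bound).** *Let Assumption 1 hold and $\tau<\tau_\beta$. Then $0<K<\infty$ and*
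$$R_n\ge(C^*+o(1))\,(d_n/n)^{2\gamma/(2\alpha+1)}.$$

Let us comment on the formula. At bandwidth $h$, the slope of $F_0$ at $x$, measured in units of the noise, is $a(x)=\sqrt{nh^3}\,r(x)$. A unit of length near $x$ contributes $\sigma^2(x)\Psi(a(x))/(nh^{2\beta+1})$ to the risk. On a fixed compact subset of $(0,\infty)$ the slope tends to infinity, so monotonicity is invisible and $\Psi$ may be replaced by $\psi$. Near $x_n$ the slope is of order one. If $\tau>0$, this region carries the leading part of the risk.

## 3. Data-Driven Estimator

The estimator depends only on $\beta$ and the data. It targets $\Theta:=S$ if $\beta=0$ and $\Theta:=f$ if $\beta=1$. Split the sample into parts of sizes $n_1=n-n_2$ and $n_2=\lceil n/s\rceil$.

**Pilot statistics.** Order the monitoring times of the first part and divide them into consecutive groups of $k:=s^3$, dropping the remainder. Let $I_j$ be the interval from the last time of group $j-1$ (from zero if $j=1$) to the last time of group $j$. On $I_j$, let $\bar F$ be the mean status in group $j$. Beyond the last group let $\bar F=1$. The second part gives intervals $\tilde I_j$ and a function $\tilde F$ in the same way.

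For a run of $N$ consecutive ordered times of the first part, let $M$ be the number of zero statuses. Define $S^+(x)$ as the minimum of $1$ and of $(2M+s^2)/N$ over all runs lying in $[0,x]$.

**Dictionary.** Let $P_J$ be the $L_2(J)$ projection on polynomials of degree less than $\alpha$. On an interval, $F^{(\beta)}$ may be estimated by one of five procedures.

(a) Split the interval into equal cells $J$ and use $(P_J\bar F)^{(\beta)}$.

(b) Use $H_h^{(\beta)}*\bar F$, where $H_h=h^{-1}H(\cdot/h)$ and $H$ is a kernel from Lemma 6.1.

(c) Split the interval into equal cells $[x_J,x_J+Th]$. Put $\bar w(t)=\bar F(x_J+ht)/\delta$ and use $\delta h^{-\beta}\Gamma(P\bar w)((x-x_J)/h)$, where $(T,P,\Gamma)$ is a block rule from Lemma 6.3.

(d) For $\beta=1$, use (a), but keep a cell only if $\|(P_J\bar F)'\|_J$ exceeds a threshold. For $\beta=0$, use the Haar expansion of $\bar F$ on the interval. Keep the constant and the levels $j<j_0$, hard-threshold the levels $j_0\le j<j_1$ at $\varsigma\,2^{1+(j-j_0)/4}$, and drop the rest.

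(e) Estimate $\Theta$ by zero.

For every integer $\alpha\ge2$ and every accuracy $\varepsilon=1,1/2,1/3,\ldots$, fix one kernel and one block rule. Arrange these choices, with their values of $\alpha$, in a single sequence.

A dictionary element $\check F$ splits $[0,\infty)$ into at most $s^2$ intervals. On each it uses the restriction of one procedure, with (e) on the last interval. It may use only the first $s$ terms of the sequence. All its endpoints and numerical parameters are multiples of $2^{-s^2}$ in $[0,2^{s^2}]$.

**Selection.** Let $b_0:=2^{-\lceil\sqrt s\rceil}$, and let $x$ range over the multiples of $b_0$ in $[0,2^{s^2}]$. Below, maxima are over the intervals $\tilde I_j$ that meet $[0,x]$, and $S_j^+$ is the value of $S^+$ at the left end of $\tilde I_j$.

For $\beta=0$ the candidates and their penalties are
$$\phi=\min\{S^+,(1-\check F)_+\}\,I_{[0,x]},\qquad \operatorname{pen}(\phi)=\max_j|\tilde I_j|S_j^+ .$$

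For $\beta=1$, let $b$ be a power of two in $[2^{-s^2},b_0]$. Let $\mathcal V(x,b)$ consist of the continuous functions that vanish on $[x,\infty)$ and are polynomials of degree at most $s$ between consecutive multiples of $b$. The candidates are the $L_2$ projections $\phi$ of the elements $\check F$ on these spaces, with
$$\operatorname{pen}(\phi)=\max_j\{|\tilde I_j|S_j^+b^{-2}+|\tilde I_j|^2b^{-3}\}.$$

A candidate is discarded if the $\tilde I_j$ do not cover $(0,x]$. For large $n$ there are at most $e^{s^5}$ candidates. Choose one that minimizes
$$\|\phi\|^2-2\{\beta\phi(0)+\langle1-\tilde F,\phi^{(\beta)}\rangle\}+s^{20}\operatorname{pen}(\phi).\tag{3.1}$$
The estimator $\widehat\Theta$ is its projection on the $L_2$ ball of radius $s$ about zero.

**Theorem 3.1 (Upper Bound).** *Let Assumption 1 hold and $\tau<\tau_\beta$. Then*
$$\sup_{F\in\mathcal F_n}\mathbb E_F\|\widehat\Theta-\Theta\|^2\le(C^*+o(1))\,(d_n/n)^{2\gamma/(2\alpha+1)}.$$

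Thus the lower bound is sharp, and there is no first-order cost for not knowing $\alpha$, $Q$, $F_0$, $g$ or $\rho_n$. No derivative of $g$ is needed. For $\tau=0$, minimizing over $z$ gives a closed form.

**Corollary 3.1.** *Let Assumption 1 hold and $\theta+\nu\le2$. Then $R_n$ and the maximal risk of $\widehat\Theta$ are both asymptotically equivalent to*
$$\frac{[Q(2\alpha+1)]^{(2\beta+1)/(2\alpha+1)}}{2\beta+1}\left[\frac{(\alpha-\beta)\,d_n}{\pi(\alpha+\beta+1)\,n}\right]^{2(\alpha-\beta)/(2\alpha+1)}.$$

If $d(\infty)<\infty$, then $\theta+\nu\le2$ and $d_n\to d(\infty)$. In that case the formula known for $[0,1]$ holds on the half-line.

## 4. Linear Estimators and Sparse Monitoring

Call an estimator *linear* if it has the form $c_0+\sum_i\Delta_ic_i$. The functions $c_0,\ldots,c_n$ may depend on all monitoring times, on $g$ and on $\mathcal F_n$.

**Theorem 4.1 (Failure of Linear Estimators).** *Let Assumption 1 hold and $0<\tau<\tau_\beta$. The maximal risk over $\mathcal F_n$ of any linear estimator of $F^{(\beta)}$ is at least*
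$$n^{-2\gamma/[2\alpha+1+(\alpha-1/2)\lambda]+o(1)}.$$
*In particular, it exceeds $n^cR_n$ for some $c>0$ and all large $n$.*

The next result shows what happens beyond the range of Theorems 2.1 and 3.1. For $\beta=0$ we require $\nu<3$, which ensures that $S_0$ is square integrable.

**Theorem 4.2 (Sparse Monitoring).** *Let Assumption 1 hold and $\tau\ge\tau_\beta$, and let $\nu<3$ if $\beta=0$. Then $R_n$ and the maximal risk of $\widehat\Theta$ both equal $n^{-e_\beta+o(1)}$, where*
$$e_0=\frac{3-\nu}{\theta+2-\nu},\qquad e_1=\frac{4(\alpha-1)}{2+(\theta+1)(2\alpha-1)}.$$

The exponents join those of Theorem 3.1 continuously at $\tau=\tau_\beta$. Note that $e_0$ does not depend on $\alpha$: in this regime smoothness does not improve the exponent for the cdf.

## 5. Examples

**Exponential lifetime and monitoring.** Let $S_0(x)=e^{-x}$ and $g(x)=\theta e^{-\theta x}$, so that $\nu=1$.

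- If $\theta<1$, Corollary 3.1 holds with $d_n\to1/[\theta(1-\theta)(2-\theta)]$.
- If $\theta=1$, it holds with $d_n\sim\frac{\alpha-1}{2\alpha+1}\ln n$.
- If $1<\theta<2+\beta$, then $\tau=2(\theta-1)/(\theta+1)$ and
$$R_n\sim C^*\big[\theta(\theta-1)^{(\theta+1)/2}n\big]^{-2\gamma/[\alpha+2+(\alpha-1)\theta]}.$$

The table gives the exponent $e$ in $R_n\approx n^{-e}$ for $\alpha=2$.

| Estimand | $\theta\le1$ | $1<\theta<2+\beta$ | $\theta\ge2+\beta$ |
|---|---|---|---|
| cdf | $4/5$ | $4/(4+\theta)$ | $2/(1+\theta)$ |
| density | $2/5$ | $2/(4+\theta)$ | $4/(5+3\theta)$ |

In the middle range, linear estimators cannot beat the exponents $8/(7+3\theta)$ and $4/(7+3\theta)$, respectively.

**Monitoring distributed as the pivot.** If $g=f_0$, then $\sigma^2$ is $F_0$ divided by the hazard rate. For a Gompertz pivot, $d(\infty)$ is finite. For a half-normal pivot, Corollary 3.1 holds with $d_n\sim\frac12\ln\ln n$. For $S_0(x)=(1+x)^{-\xi}$ we get $\tau=4/(2\xi+3)$. The new constant then applies to the cdf for $\xi>3/2$ and to the density for $\xi>1/2$, with
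$$h_n\approx n^{-1/[2\alpha+1+4(\alpha-1)/(2\xi+1)]}.$$

## 6. Proofs

Constants may depend on $\alpha$, $Q$, $F_0$, $g$ and a fixed bandwidth factor $z$. All bounds are uniform over $\mathcal F_n$. We use the uniform convergence theorem, Potter's bounds and Karamata's theorem for regularly varying functions [3, Section 1.5].

For a *level* $u=2^{-i}$, $i\ge0$, the *window* is $W=[x(u),x(u/2))$. Its length is $\ell$, and we put $g_W:=g(x(u))$ and $v:=u/(ng_W)$. Assumption 1 gives the following facts.

(W1) The quantities $g$, $S_0$ and $\ell$ change by bounded factors over a window and its neighbors. Except on the first window, $f_0\asymp u/\ell$ and $\sigma^2\asymp nv$. On every window, $nv\ell\le Cd(x(u/2))$.

(W2) We have $\ell\ge c(1+i)^{-C}$, $\ell=u^{1-\nu+o(1)}$ and $g_W=u^{\theta+o(1)}$. In particular, $h/\ell$ is at most a negative power of $n$ whenever $h\le n^{-c}$ and $u\ge n^{-C}$.

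(W3) Fix $x_->0$. To the right of $x_-$, the functions $f_0$, $g$, $\sigma$ and $S_0$ are constant up to a factor $1+o(1)$ on intervals of length $o(\ell)$.

Also, locally uniformly in $y>0$,
$$\frac{d(x(yu_n))}{d_n}\to y^{-\lambda},\qquad \frac{r(x(yu_n))}{r(x_n)}\to y^\kappa,\qquad \inf_{x_-\le x\le x(yu_n)}\frac{r(x)}{r(x_n)}\to y^\kappa.\tag{6.1}$$

For an interval $J$ of length $b$, let $F(J)$ be its $F$-probability. Polynomial approximation and scaling give
$$\|(F-P_JF)^{(\beta)}\|_J\le Cb^\gamma\|F^{(\alpha)}\|_J,\qquad \|(P_JF)'\|_J\le CF(J)\,b^{-1/2}.\tag{6.2}$$

Finally, if $L_w$ are likelihood ratios with respect to a law $\mathbb P_0$, then the Bayes risk is
$$\mathbb E_0\,\frac{\iint\|w^{(\beta)}-\tilde w^{(\beta)}\|^2L_wL_{\tilde w}\,\pi(dw)\pi(d\tilde w)}{2\int L_w\,\pi(dw)}.\tag{6.3}$$
The integrand is nonnegative, so Fatou's lemma applies to it.

**Lemma 6.1.** *For every $\varepsilon>0$ there is a smooth, compactly supported kernel $H$ with $\|H^{(\beta)}\|^2\le\psi+\varepsilon$ whose Fourier transform satisfies $|1-\widehat H(\omega)|\le|\omega|^\gamma$ for all $\omega$, and $1-\widehat H(\omega)=o(|\omega|^\gamma)$ at zero.*

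**Proof of Lemma 6.1.** Slightly dilate and smooth $(1-|\omega|^\gamma)_+$. This gives an even, smooth, compactly supported function $M$ that equals one near zero. It can be chosen so that $|1-M|\le(1-\eta)|\omega|^\gamma$ for some $\eta>0$ and $(2\pi)^{-1}\int\omega^{2\beta}M^2\le\psi+\varepsilon/2$.

The inverse transform of $M$ is a Schwartz function. Cut it off far from zero, and restore its moments of orders $0,\ldots,\gamma$ by a small smooth correction with compact support. The resulting change in $M$ has vanishing derivatives of orders $0,\ldots,\gamma$ at zero and a uniformly small $\gamma$th derivative. So the change is at most $\eta|\omega|^\gamma$, and it is $o(|\omega|^\gamma)$ at zero. ∎

**Lemma 6.2.** *The function $\Psi$ is concave and nondecreasing, $\Psi(0)=0$, and $\Psi(a)\to\psi$ as $a\to\infty$. For any $T$ and $a$ there is an estimator in model (2.3) whose risk is at most $\|w^{(\alpha)}\|^2+T\Psi(a)+1$ for all $w\in\mathcal U(T,a)$.*

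**Proof of Lemma 6.2.** Outside $[0,T]$ the signal is known. Extend the data by it and convolve with $H^{(\beta)}$. The integrated squared bias is at most the energy, and the integrated variance is at most $T(\psi+\varepsilon)$. Hence $\Psi\le\psi$.

Independent priors may be *concatenated*, each signal starting at the height where the previous one ends. Lengths, heights, Bayes risks and energies then add. A *ramp* is a fixed smooth increasing step function, rescaled to a given length and height. If the length is of order $T$ and the height is $O(T)$, its energy is $O(T^{3-2\alpha})=o(T)$. In particular, $\Psi\ge0$.

Let $a\ge pa_1+(1-p)a_2$ with $0\le p\le1$. Fill fractions $(1-\eta)p$ and $(1-\eta)(1-p)$ of a long interval with copies of nearly optimal priors for $a_1$ and $a_2$. Complete the signal by a ramp. This gives $\Psi(a)\ge p\Psi(a_1)+(1-p)\Psi(a_2)$, which proves concavity and monotonicity.

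For the limit, take the orthonormal sines and cosines of period $T$ with frequencies $\omega_j\in(\eta,1)$. Give them independent $N(0,\omega_j^{-\gamma}-1)$ coefficients. The Bayes risk minus the mean energy is
$$\sum_j\omega_j^{2\beta}(1-\omega_j^\gamma)^2,$$
and this exceeds $T(\psi-\varepsilon)$ for small $\eta$ and large $T$.

Multiply the signal by a smooth cutoff $\chi\in[0,1]$ that equals one on $[1,T-1]$ and vanishes near $0$ and $T$. The new data can be simulated from the old as $\chi\,dY+(1-\chi^2)^{1/2}dB'$, with an independent Wiener process $B'$. So the Bayes risk on $[1,T-1]$ does not decrease. By stationarity, the difference above decreases by at most $C_\eta$.

Approximate the law of the coefficients by finitely supported laws with converging second moments. By (6.3) and Fatou's lemma, this loses arbitrarily little. The signals now vanish near the ends and have slopes bounded by some $a_0$. Place many independent copies side by side on the middle $1-\varepsilon$ fraction of a long interval. Add a ramp whose slope there exceeds $a_0$. The result is a prior on some $\mathcal U(T',a)$, and the energy of the ramp is $o(T')$. Hence $\sup\Psi=\psi$.

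For the last assertion, consider first a finite subset of $\mathcal U(T,a)$. The loss is convex, so the definition of $\Psi$ and the separating hyperplane theorem give an estimator that satisfies the bound on this subset. Now fix $w_0\in\mathcal U(T,a)$ and regard estimators as elements of the Hilbert space $L_2(\mathbb P_{w_0};L_2[0,T])$. For each $w$, those satisfying the bound at $w$ form a convex set. This set is closed by Fatou's lemma, because $\mathbb P_w$ and $\mathbb P_{w_0}$ are equivalent. The set for $w_0$ is bounded, hence weakly compact. The sets have the finite intersection property, so they have a common point. ∎

**Proof of Theorem 2.1.** Lemma 6.2 gives $K>0$. Finiteness of $K$ is shown at the end of the proof of Theorem 3.1. Here we prove the bound with any $K'\in(0,K)$ in place of $K$.

*Choice of priors.* With the convention $\infty^{-\tau}=0$, also for $\tau=0$, choose $0<a_1<\cdots<a_M<a_{M+1}=\infty$ such that
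$$\sum_{i\le M}\Psi(a_i)(a_i^{-\tau}-a_{i+1}^{-\tau})>K'.$$
Take priors $\pi_i$ on $\mathcal U(T_i,a_i)$ such that $b_i:=\mathcal B(\pi_i)/T_i$ and $e_i:=\mathcal E(\pi_i)/T_i$ satisfy $b_i-e_i>\Psi(a_i)-\varepsilon$. By concatenation, $T_i$ may be taken arbitrarily large. So there is a ramp $w_i^\circ\in\mathcal U(T_i,a_i)$ with slope at most $(1+\varepsilon)a_i$ for which $w-w_i^\circ$ has mean energy at most $T_i(e_i+\varepsilon)$.

Set
$$m_i:=(1+2\varepsilon)^{-\tau}(a_i^{-\tau}-a_{i+1}^{-\tau}),\qquad \bar B:=\sum m_ib_i,\qquad \bar E:=\sum m_i(e_i+2\varepsilon).$$
For small $\varepsilon$ we have $\bar B-\bar E>K'$. Define $z$ by $z^{3\tau/2-2\alpha-1}\bar E=Q$, put $h:=zh_n$, and define $y_i$ by $z^{3/2}y_i^\kappa=(1+2\varepsilon)a_i$.

Zone $i$ consists of the points $x\ge x_-$ with $y_i\le S_0(x)/u_n<y_{i+1}$. By (2.2) and (6.1), on this zone
$$\sqrt{nh^3}\,r(x)\ge(1+2\varepsilon-o(1))a_i.\tag{6.4}$$
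The integral of $\sigma^2$ over zone $i$ is $d_n(z^{3\tau/2}m_i+o(1))$, less $d(x_-)$ if $i=M$.

Pack zone $i$ with consecutive cells $J=[x_J,x_J+T_ih]$. By (W1) and (W2), $h\sigma^2=o(d_n)$ uniformly over the zones, so the leftover pieces are negligible. Draw independent $w_J\sim\pi_i$ and set
$$F(x)=F_0(x)+\delta_J\,(w_J-w_i^\circ)\Big(\frac{x-x_J}{h}\Big),\quad x\in J,\qquad \delta_J:=\frac{\sigma(x_J)}{\sqrt{nh}}.$$
Outside the cells let $F=F_0$.

*Membership in the class.* By (6.4) and (W3), $F$ is nondecreasing. Also $\delta_J\le Chf_0=o(\rho_nS_0)$ by the hazard bound. The energy of $F-F_0$ is a sum of independent terms that are uniformly $o(1)$. Its mean is at most
$$z^{3\tau/2-2\alpha-1}\sum m_i(e_i+\varepsilon)+o(1),$$
and the limit of this bound is less than $Q$. By Chebyshev's inequality, $F\in\mathcal F_n$ with prior probability tending to one.

Every $F$ in the support of the prior satisfies $\|(F-F_0)^{(\beta)}\|^2\le Ch^{2\gamma}$, and estimators may be projected on this ball. Hence $R_n$ is at least the Bayes risk minus $o(h^{2\gamma})$.

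*The Bayes risk.* The prior and the likelihood both factorize over cells. Write $\varphi=w-w_i^\circ$. The likelihood ratio of cell $J$ with respect to $F_0$ is
$$\prod_{l:\,Z_l\in J}\Big\{1+\delta_J\,\varphi\Big(\frac{Z_l-x_J}{h}\Big)\frac{\Delta_l-F_0(Z_l)}{F_0(Z_l)S_0(Z_l)}\Big\}.$$
Under $F_0$, the second terms in the braces, set to zero when $Z_l\notin J$, are independent, centered and uniformly $o(1)$. By (W3), for two signals $\varphi$ and $\tilde\varphi$ their total covariance tends to $\int\varphi\tilde\varphi$. So along any sequence of cells from zone $i$, the vector of likelihood ratios converges in law to that of model (2.3) with respect to $w_i^\circ$.

By (6.3) and Fatou's lemma, cell $J$ contributes at least $\delta_J^2h^{1-2\beta}T_i(b_i-o(1))$, uniformly in $J$. Sum over the cells and let $x_-\to0$. We get
$$\liminf h_n^{-2\gamma}R_n\ge z^{3\tau/2-2\beta-1}\bar B\ge Qz^{2\gamma}+K'z^{3\tau/2-2\beta-1}.$$
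The right side is at least its minimum over $z$. ∎

The next lemma is the key to the upper bound. It removes the end conditions from the definition of $\Psi$ and gives one rule for all slopes.

**Lemma 6.3 (Block Rule).** *For every $\varepsilon>0$ there are $T\ge1$, an orthogonal projection $P$ on a finite-dimensional space of piecewise polynomials on $[0,T]$, and a Lipschitz map $\Gamma$ from this space to $L_2[0,T]$, with the following property. Let $\zeta$ be standard normal in the range of $P$. Then every nondecreasing $w$ on $[0,T]$, with $m:=w(T)-w(0)$, satisfies*
$$\mathbb E\|\Gamma(Pw+\zeta)-w^{(\beta)}\|^2\le(1+\varepsilon)\|w^{(\alpha)}\|^2+T\Psi(m/T+\varepsilon)+\varepsilon(T+m).\tag{6.5}$$

**Proof of Lemma 6.3.** Write $e=\|w^{(\alpha)}\|^2$. Let $1/\eta$ be a large integer. Let $T$ be a multiple of $\eta^{-4}$ that is large in terms of $\eta$, and put $T_0:=\eta^4T$. We first work in model (2.3).

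Let $\mathcal L$ be the piecewise derivative of order $\beta$ of the projection of the data on piecewise polynomials of degree less than $\alpha$ and mesh $\eta$. On a union $U$ of mesh cells, its risk is at most $C\eta^2e+C\eta^{-3}|U|$.

*Step 1: fixing the ends.* Put
$$w_-:=\lfloor Y(1)-Y(0)-\sqrt T\rfloor,\qquad w_+:=\lceil Y(T)-Y(T-1)+\sqrt T\rceil.$$
Let $G$ be the event that both noise increments involved are at most $\sqrt T$ in absolute value. Then $\mathbb P(G^c)\le4e^{-T/2}$. On $G$ we have $w_-\le w\le w_+$ on $[1,T-1]$, and $w_+-w_-\le m+5\sqrt T$.

If $w_+-w_-\notin[0,\eta^{-4}T]$, use $\mathcal L$. On $G$ this requires $m\ge\eta^{-4}T/2$. So this branch contributes at most $C\eta^2e+C\eta m$ to the risk on $G$.

Otherwise take a smooth $\chi$ on $[1,T-1]$ that vanishes near both ends, rises to one on $[1,T_0]$, equals one on $[T_0,T-T_0]$ and then falls, with $|\chi^{(j)}|\le CT_0^{-j}$ for $j\le\alpha$. Let $w_*$ equal $w_-$ on the left half and $w_+$ on the right half. Simulate on $[1,T-1]$ the process
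$$\chi\,dY+(1-\chi)w_*\,dt+(1-\chi^2)^{1/2}dB'.$$
Given the data on the two end intervals, this is a white noise model with signal $\tilde w=w_*+\chi(w-w_*)$.

On $G$, both terms of $\tilde w'=\chi w'+\chi'(w-w_*)$ are nonnegative. Hence a translate of $\tilde w$ belongs to $\mathcal U(T-2,a)$ with $a=(w_+-w_-)/(T-2)$.

On each of the two transition intervals, for $j<\alpha$, the interpolation inequality gives
$$T_0^{j-\alpha}\|(w-w_*)^{(j)}\|\le\eta\sqrt e+C_\eta T_0^{-\alpha}\|w-w_*\|\le\eta\sqrt e+C_\eta T^{3/2-\alpha}.$$
By Leibniz's formula, the energy of $\tilde w$ is at most $(1+C\eta)e+C_\eta$.

Apply the estimator of Lemma 6.2 to the simulated data. Keep it on $[T_0,T-T_0]$, where $\tilde w=w$, and use $\mathcal L$ on the rest. By concavity, $(T-2)\Psi(a)\le T\Psi(m/T+\eta)$. The two branches together give a rule whose expected loss on $G$ is at most
$$(1+C\eta)e+T\Psi(m/T+\eta)+C\eta(T+m).\tag{6.6}$$

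*Step 2: a safeguard.* Project the rule on the ball of radius $T$ about $\mathcal L$. Put $D:=\|\mathcal L-w^{(\beta)}\|$. The projection does not increase the loss if $D\le T$, and the new loss never exceeds $(T+D)^2$. The full risk is therefore at most (6.6) plus
$$4T^2\mathbb P(G^c)+4\mathbb E\{D^2I(D>T)\}.$$
We have $D\le C\eta\sqrt e+D_0$, where $D_0$ is the norm of the noise in $\mathcal L$ and $\mathbb ED_0^4\le C_\eta T^2$. So the added terms are at most $C\eta^2e+C_\eta$, and (6.6) now bounds the full risk.

*Step 3: finite dimension.* Let $P$ project on piecewise polynomials of degree less than $\alpha$ with a mesh $\eta'$ that refines the mesh $\eta$. Replace the part of the data orthogonal to the range of $P$ by simulated pure noise. The two versions can be coupled so that they differ only on an event independent of the projected data, of probability at most $\|w-Pw\|\le C\eta'^{\alpha}\sqrt e$.

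Since $D$ depends only on the projected data, the risk grows by at most $CT^2\eta'^\alpha\sqrt e+C\eta^2e$. For small $\eta'$ this is at most $C\eta(1+e)$. Averaging over all simulated noise does not increase the risk. We obtain a map $\Gamma_0$ of $Pw+\zeta$ that satisfies (6.6) and is the sum of a linear map and a bounded Borel map.

*Step 4: smoothing.* Set
$$\Gamma(y):=(1+\eta)\,\mathbb E\,\Gamma_0\big(y/(1+\eta)+\{1-(1+\eta)^{-2}\}^{1/2}\zeta'\big),$$
where $\zeta'$ is standard normal in the range of $P$. Gaussian smoothing of a bounded map is Lipschitz, so $\Gamma$ is Lipschitz. By Jensen's inequality, its risk at $w$ is at most $(1+\eta)^2$ times the risk of $\Gamma_0$ at $w/(1+\eta)$. As $\Psi$ is bounded and nondecreasing, (6.5) follows for small $\eta$. ∎

We return to CSC data. Fix a bandwidth $h\approx n^{-c}$ with $0<c<1$. For a window put
$$N:=ng_Wu\ell\quad(\beta=0),\qquad N:=ng_Wuh\quad(\beta=1).$$
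Let $W_*$ be the first window with $N\le s^{40}$. Denote its level by $u_*$ and its left end by $x_*$. The windows up to and including $W_*$ are called *active*. By (W1) and (W2), $N\asymp s^{40}$ on $W_*$, $u_*\ge n^{-C}$, and there are $O(s)$ active windows. Set
$$V:=\max_{\text{active }W}\ v\,h^{-2\beta}.$$

When $\beta=0$ we assume $\nu<3$ from now on. This is automatic if $\tau<\tau_0$, because $\theta\ge\nu-1$. Then $\int_{x_*}^\infty S^2\le Cu_*^2\ell_*$, where $\ell_*$ is the length of $W_*$. When $\beta=1$, we apply (6.2) to cells of length $\eta h$, for a fixed $\eta\in(0,1)$. Since $u^2\ell=Nv$ in the first case and $u^2/h=Nv/h^2$ in the second,
$$\int_{x_*}^\infty\Theta^2\le\beta C\eta^2h^{2\gamma}\|F^{(\alpha)}\|^2+C_\eta s^{40}V.\tag{6.7}$$

Let $\Omega$ be the event that, in each part of the sample ($i=1,2$), every group interval has $g$-probability within a factor $1\pm s^{-1/2}$ of $k/n_i$, and the region beyond the last group has $g$-probability at most $2k/n_i$. Tail bounds for beta variables show that $\Omega$ is overwhelming. Each active window has $g$-probability at least $cs^{40}/n$. So on $\Omega$, groups meeting an active window or its neighbors satisfy
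$$|I_j|\le Ck/(ng_W),\qquad |\tilde I_j|\le Cs^4/(ng_W).\tag{6.8}$$
In the next two lemmas and in the analysis of dictionary elements, we condition on monitoring times in $\Omega$.

**Lemma 6.4.** *Let $J$ be an interval contained in an active window $W$ and its neighbors, with $ng_Wu|J|\ge cs^{12}$. Let $\varphi$ vanish outside $J$ and satisfy $|\varphi|\le C|J|^{-1/2}$. Then $v^{-1/2}\langle\bar F-F,\varphi\rangle$ is a constant $o(1)$ plus a sum of independent centered variables that are uniformly $o(1)$ and have bounded total variance. In particular, all its moments are bounded.*

*Suppose also that $J\subset[x_-,\infty)$, $|J|=o(\ell)$, and $\varphi$ is a rescaled copy of a fixed piecewise continuous function, with $\|\varphi\|=1$. Then the variance of $\langle\bar F-F,\varphi\rangle$ is $(1+o(1))\sigma^2(x)/n$ for $x\in J$.*

**Proof of Lemma 6.4.** By monotonicity, $|\mathbb E\bar F-F|\le F(I_j)$ on $I_j$. The groups meeting $J$ have total $F$-probability at most $Cu$. By (6.8), the bias is at most
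$$Cuk/(ng_W|J|^{1/2})\le C\sqrt v/k.$$
A status in group $j$ has weight $k^{-1}\int_{I_j}\varphi$. This is at most $C/(ng_W|J|^{1/2})=o(\sqrt v)$ in absolute value. The variance is $\sum_j\int_{I_j}\bar\varphi^2v_j$, where $\bar\varphi$ is the average of $\varphi$ over $I_j$ and
$$v_j:=|I_j|k^{-2}\sum_{Z_l\in I_j}F(Z_l)S(Z_l)\le Cv.$$
Rosenthal's inequality bounds the moments. Under the additional conditions, (W3) and $\rho_n\to0$ give $v_j=(1+o(1))\sigma^2/n$. Also $\|\bar\varphi-\varphi\|\to0$, because $|I_j|/|J|\to0$. ∎

**Lemma 6.5.** *On an active window, procedure (d) can be tuned to have the following risk. For $\beta=0$ it is at most $CvN^{1/3}$. For $\beta=1$, any $\Lambda\ge1$ and any fixed $p>0$, it is at most*
$$C\eta^2h^{2\gamma}\|F^{(\alpha)}\|_W^2+C_{\eta,p}\big(\Lambda u\sqrt v\,h^{-3/2}+\Lambda^{-p}v\ell h^{-3}\big).\tag{6.9}$$

**Proof of Lemma 6.5.** Let $y=\vartheta+\xi$ in a Hilbert space, with $\mathbb E\|\xi\|^{p+2}\le C\varsigma^{p+2}$. Then
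$$\mathbb E\|yI(\|y\|>2\Lambda\varsigma)-\vartheta\|^2\le C(\Lambda\varsigma\|\vartheta\|+\varsigma^2\Lambda^{-p}).\tag{6.10}$$
Indeed, if $\|\vartheta\|\le\Lambda\varsigma$, the loss is at most $\|\vartheta\|^2+\|\xi\|^2I(\|\xi\|>\Lambda\varsigma)$. Otherwise it is at most $(\|\xi\|+2\Lambda\varsigma)^2$.

For $\beta=1$, use cells of length $b\in[\eta h/2,\eta h]$. By Lemma 6.4 we may take $\varsigma=\sqrt v/b$. By (6.2), $\sum_J\|(P_JF)'\|_J\le Cub^{-1/2}$. Summing (6.10) over the $\ell/b$ cells and adding the approximation error gives (6.9).

For $\beta=0$, take $\varsigma=\sqrt v$, $2^{j_0}\asymp N^{1/3}$ and $2^{j_1}\asymp N/s^{12}$. The unthresholded levels cost $CvN^{1/3}$. By monotonicity, the dropped levels cost at most
$$Cu^2\ell2^{-j_1}\le Cvs^{12}\le CvN^{1/3}.$$
Also by monotonicity, the absolute Haar coefficients of $F$ at level $j$ sum to at most $Cu(\ell2^{-j})^{1/2}=C(vN2^{-j})^{1/2}$. So (6.10), with $\Lambda=2^{(j-j_0)/4}$ and $p=8$, bounds the cost of level $j\ge j_0$ by $CvN^{1/3}2^{-(j-j_0)/4}$. These costs are summable. ∎

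**Lemma 6.6 (Selection).** *Let $\check F$ be a nonrandomly chosen dictionary element that uses (e) on $[x_*,\infty)$. Then*
$$\mathbb E\|\widehat\Theta-\Theta\|^2\le(1+o(1))\mathbb E\{\|\check F-F^{(\beta)}\|^2I_\Omega\}+\beta C\eta^2h^{2\gamma}\|F^{(\alpha)}\|^2+C_\eta s^{40}V+n^{-2}.$$

**Proof of Lemma 6.6.** For a run, let $\mu$ be the sum of the values $S(Z_l)$. By Chernoff's bounds, the event that $\mu\le2M+s^2$ and $M\le2\mu+s^2$ for all runs is overwhelming. On this event $S^+\ge S$. With overwhelming probability, each active window contains at least $cng_W\ell$ times of the first part. Using the preceding window as a run then gives $S^+\le Cu$ on the active windows. We work on these events and on $\Omega$.

*A good candidate.* Let $\phi^*$ be the candidate built from $\check F$, where $x$ is the first multiple of $b_0$ above $x_*+b_0$. For $\beta=1$, take $b\in[\eta h/2,\eta h]$. By (W2), $x\in W_*$. By (6.8),
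$$\operatorname{pen}(\phi^*)\le C_\eta s^4V.$$
For $\beta=0$, clipping to $[0,S^+]$ does not increase the loss.

For $\beta=1$, the projection adds at most the squared distance from $f$ to $\mathcal V(x,b)$. To bound this distance, interpolate $f$ on each mesh cell by a polynomial of degree $\alpha-1$ at equispaced nodes that include the endpoints. On the last cell multiply by the linear function falling from one to zero. The squared error is at most $Cb^{2\gamma}\|F^{(\alpha)}\|^2+C\int_{x_*}^\infty f^2$, and (6.7) applies.

*The error of the criterion.* Condition on the first part and on all monitoring times. For another candidate $\phi$, put $D:=\phi-\phi^*$ and $\bar p:=\operatorname{pen}(\phi)+\operatorname{pen}(\phi^*)$. Integration by parts gives $\langle\Theta,D\rangle=\beta D(0)+\langle S,D^{(\beta)}\rangle$. So the error made by (3.1) in comparing the two losses is $2\langle\tilde F-F,D^{(\beta)}\rangle$. Set
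$$q_j:=\int_{\tilde I_j}|D^{(\beta)}|,\qquad U:=\sum_jS_j^+|\tilde I_j|\,\|D^{(\beta)}\|^2_{\tilde I_j}\ \ge\ \sum_jS_j^+q_j^2.$$
The bias of $\langle\tilde F-F,D^{(\beta)}\rangle$ is at most $\sum_jF(\tilde I_j)q_j\le\sqrt U$, by the Cauchy–Schwarz inequality. Its variance is at most $U$, and its independent summands are bounded by $\max q_j$. By Bernstein's inequality and a union bound, with overwhelming probability, for all candidates,
$$|\langle\tilde F-F,D^{(\beta)}\rangle|\le C(s^3\sqrt U+s^6\max_jq_j).$$

For $\beta=0$ we have $U\le\bar p\|D\|^2$. Also $q_j\le\bar p$, since $|D|\le S^+$.

For $\beta=1$, consider an interval between consecutive multiples of $b_0$ on which $D\not\equiv0$. There $D$ is piecewise polynomial with the mesh $b$ of one of the two candidates whose range $[0,x]$ contains this interval. On a mesh cell $J$, the Markov–Nikolskii inequalities give
$$\|D'\|_J\le Cs^2b^{-1}\|D\|_J,\qquad \sup_J|D'|\le Cs^3b^{-3/2}\|D\|_J.$$
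The definition of the penalty then gives $U\le Cs^4\bar p\|D\|^2$ and $q_j\le Cs^3\sqrt{\bar p}\,\|D\|$.

In both cases, for large $n$,
$$2|\langle\tilde F-F,D^{(\beta)}\rangle|\le\|D\|^2/s+s^{20}\bar p.$$
The minimizer $\widehat\phi$ of (3.1) therefore satisfies
$$(1-2/s)\|\widehat\phi-\Theta\|^2\le(1+2/s)\|\phi^*-\Theta\|^2+2s^{20}\operatorname{pen}(\phi^*).$$
The norm $\|\Theta\|$ is bounded over $\mathcal F_n$. So the final projection does not increase the loss, and it limits the loss on the exceptional events to $4s^2$. ∎

**Proof of Theorem 3.1.** Fix $z>0$, $\varepsilon>0$ and $q\in(\tau,\tau_\beta)$, and put $h:=zh_n$. For a window other than the first, let $a:=\sqrt{nh^3}\,r(x(u))$. By (W1),
$$ng_Wuh\asymp a^2(\ell/h)^2,\qquad N\asymp a^2(\ell/h)^{2/\tau_\beta}.\tag{6.11}$$
Thus all windows with $u\ge cu_n$ are active, and on them $ng_Wuh$ exceeds a positive power of $n$. Since $q\kappa>\lambda$, Potter's bounds give
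$$a^q\,nv\ell\le Cd_n(u/u_n)^{(q\kappa-\lambda)/2},\qquad u\le u_n.\tag{6.12}$$

We claim that
$$V\le n^{-c}h^{2\gamma}.\tag{6.13}$$
For $u\ge u_n$ we have $nv\ell\le Cd_n$, so $vh^{-2\beta}\le C(h/\ell)h^{2\gamma}$. For an active window with $u<u_n$, (6.11) gives $a^{\tau_\beta}\ge ch/\ell$. Then (6.12) gives $vh^{-2\beta}\le C(h/\ell)^{1-q/\tau_\beta}h^{2\gamma}$. Now (W2) proves (6.13).

By Lemma 6.6 it suffices to exhibit one good dictionary element. Choose $\eta$ so that all terms $C\eta^2h^{2\gamma}\|F^{(\alpha)}\|^2$ are at most $\varepsilon h^{2\gamma}$. Next choose $x_-$ small and $A$ large, as specified below. The element has $O(s)$ pieces, and its nonzero parameters lie between $n^{-C}$ and $n^C$. Rounding them to the grid of the dictionary does not affect the analysis. We treat the zones from left to right.

*The origin.* On $[0,x_-]$ use (a) with cell length in $[\eta h/2,\eta h]$. By (6.2) and Lemma 6.4, the risk is at most $\varepsilon h^{2\gamma}+C_\eta x_-/(nh^{2\beta+1})$. For small $x_-$ this is at most $2\varepsilon h^{2\gamma}$.

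*The Pinsker zone.* Take $H$ from Lemma 6.1, supported in $[-c_H,c_H]$. Use (b) on $[x_-,x(Au_n)-c_Hh]$. The kernel reproduces polynomials of degree $\gamma$, so the bias of $H_h*F^{(\beta)}$ there depends only on the values of $F^{(\alpha)}$ on $[0,x(Au_n)]$.

By Plancherel's identity, $F-F_0$ contributes at most $h^\gamma\|(F-F_0)^{(\alpha)}\|_{[0,x(Au_n)]}$ to the norm of the bias. The pivot contributes $o(h^\gamma)$, by dominated convergence and the behavior of $\widehat H$ at zero. With Lemma 6.4 and (6.1), the risk is at most
$$h^{2\gamma}\|(F-F_0)^{(\alpha)}\|^2_{[0,x(Au_n)]}+\frac{(\psi+\varepsilon)A^{-\lambda}d_n}{nh^{2\beta+1}}+o(h^{2\gamma}).\tag{6.14}$$
On the remaining interval of length $c_Hh$, use (a). It costs at most $\varepsilon h^{2\gamma}+O(V)$.

*The transition zone.* On $[x(Au_n),x(u_n/A)]$ use the block rule with accuracy $\varepsilon'\le\varepsilon$. Divide the zone into $M$ pieces over which $\ln S_0$ has equal increments. Here $\varepsilon'$ is chosen after $A$, and $M$ is chosen after the rule.

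Consider a piece $W'$ whose left end is $x(yu_n)$, and let $\sigma'$ be the value of $\sigma$ there. Split $W'$ into equal cells of length $Th'$ with $h'=(1+o(1))h$, and take $\delta:=\sigma'/\sqrt{nh'}$. On a cell $J$, put $w(t)=F(x_J+h't)/\delta$.

By Lemma 6.4, polarization and the central limit theorem, $P\bar w-Pw$ is asymptotically centered normal with covariance $\sigma^2(x_J)/\sigma'^2$ times the identity. Its fourth moments are bounded, so the convergence holds in the quadratic Wasserstein distance, uniformly over cells and over $\mathcal F_n$. The variance ratio is close to one when $M$ is large. Since $\Gamma$ is Lipschitz, (6.5) holds for the actual data with $\varepsilon'$ replaced by $C\varepsilon'$, once $M$ and $n$ are large.

Multiply by $\delta^2h'^{1-2\beta}$ to return to the original scale. The risk on $J$ is at most
$$(1+C\varepsilon')h'^{2\gamma}\|F^{(\alpha)}\|_J^2+\frac{\sigma'^2|J|}{nh'^{2\beta+1}}\{\Psi(a_J+C\varepsilon')+C\varepsilon'(1+a_J)\},\qquad a_J:=\frac{F(J)\sqrt{nh'^3}}{|J|\,\sigma'}.$$
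Since $\rho_n\to0$, we have $F(W')=(1+o(1))F_0(W')$. By (6.1), the average of $a_J$ over the cells of $W'$ is therefore as close as we wish to $z^{3/2}y^\kappa$ for large $M$ and $n$.

Apply Jensen's inequality to the concave function $\Psi$ and sum over the pieces, using (6.1). The energy of the pivot on this zone tends to zero. For small $\varepsilon'$ and large $M$ and $n$, the risk on the zone is at most
$$h^{2\gamma}\|(F-F_0)^{(\alpha)}\|^2_{[x(Au_n),\infty)}+\frac{d_n}{nh^{2\beta+1}}\int_{1/A}^A\Psi(z^{3/2}y^\kappa)\lambda y^{-\lambda-1}dy+C\varepsilon h^{2\gamma}.\tag{6.15}$$

*The flat zone.* Between $x(u_n/A)$ and $x_*$, use (d) window by window. Here $a\le1$ if $A$ is large. For $\beta=0$, (6.11) gives $vN^{1/3}\asymp a^{2/3}v\ell/h$. For $\beta=1$ we have $u\sqrt v\,h^{-3/2}\asymp av\ell/h^3$, and we take $\Lambda=a^{q-1}$ and $p=q/(1-q)$ in (6.9).

In both cases a window costs at most $C_\eta a^qv\ell/h^{2\beta+1}$, apart from the $\eta^2$ term. By (6.12), the total is at most $\varepsilon h^{2\gamma}+C_\eta A^{-c}h^{2\gamma}$. For large $A$ this is at most $2\varepsilon h^{2\gamma}$.

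*The tail.* On $[x_*,\infty)$ use (e). By (6.7) and (6.13), the cost is at most $(\varepsilon+o(1))h^{2\gamma}$.

The energies in (6.14) and (6.15) are taken over disjoint sets, so their sum is at most $Q$. Also $d_n/n=h_n^{2\alpha+1}$. Lemma 6.6 now gives
$$\limsup h_n^{-2\gamma}\sup_{\mathcal F_n}\mathbb E\|\widehat\Theta-\Theta\|^2\le Qz^{2\gamma}+z^{-2\beta-1}\Big\{\psi A^{-\lambda}+\int_{1/A}^A\Psi(z^{3/2}y^\kappa)\lambda y^{-\lambda-1}dy\Big\}+C\varepsilon$$
for all large $A$.

The right side is finite. The lower bound proved for every $K'<K$ tends to infinity with $K'$, so $K<\infty$. If $\lambda=0$, the expression in braces equals $\psi=K$. If $\lambda>0$, the substitution $a=z^{3/2}y^\kappa$ shows that it tends to $z^{3\tau/2}K$ as $A\to\infty$. Let $A\to\infty$ and $\varepsilon\to0$, and minimize over $z$. ∎

**Proof of Theorem 4.1.** We use alternatives that gather a small part of the mass of a window in one cell. Let $\chi$ be a smooth nondecreasing step from zero to one on $[0,1]$. Let $\varphi\ne0$ be smooth, supported in $[0,1]$, with $|\varphi'|\le\chi'$. A subscript denotes rescaling of the argument to an interval.

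For a window $W$ of small level $u$ and an interval $J\subset W$ of length $b$, put
$$F_{J,\pm}:=F_0+\delta(\chi_J-\chi_W\pm\varphi_J),\qquad \delta:=c\min(\rho_nu,\,b^{\alpha-1/2}).\tag{6.16}$$
For small $c$ we have $\delta\chi_W'\le f_0$ by (W1). The perturbation is supported in $W$, is at most $C\delta$ in absolute value, and has energy at most $C\delta^2b^{1-2\alpha}$. Hence $F_{J,\pm}\in\mathcal F_n$.

Split $W$ into cells $J$ of length $b$, and take norms over $W$. Let $R$ be the maximal risk of a linear estimator. Half the difference of its conditional biases at $F_{J,+}$ and $F_{J,-}$ gives
$$\delta^2\,\mathbb E\Big\|\sum_i\varphi_J(Z_i)c_i-\varphi_J^{(\beta)}\Big\|^2\le R.$$
Suppose that $R\le\delta^2\|\varphi_J^{(\beta)}\|^2/4$. Then the Cauchy–Schwarz inequality yields
$$cb^{1-2\beta}\le\Big(\mathbb E\Big\|\sum_i\varphi_J(Z_i)c_i\Big\|\Big)^2\le Cng_Wb\ \mathbb E\sum_{i:\,Z_i\in J}\|c_i\|^2.$$
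The mean conditional variance at $F_0$ is $\mathbb E\sum_iF_0(Z_i)S_0(Z_i)\|c_i\|^2$. Summing the last inequality over the $\ell/b$ cells shows that this variance is at least $cv\ell/b^{2\beta+1}$. In all cases, therefore,
$$R\ge c\min\{\delta^2b^{1-2\beta},\ v\ell\,b^{-2\beta-1}\}.$$

Take $b\asymp n^{-1/[2\alpha+1+(\alpha-1/2)\lambda]}$ and $u\asymp b^{\alpha-1/2}$. Since $v\ell\approx u^{-\lambda}/n$, both terms are $\approx b^{2\gamma}$. The comparison with $R_n$ follows from Theorem 3.1, (2.2) and the inequality $\alpha-1/2>2(\alpha-1)/(\nu+1)$. ∎

**Proof of Theorem 4.2.** For $\beta=1$, let $h:=n^{-1/[1+(\theta+1)(\alpha-1/2)]}$. By (W2), $u_*\approx n^{-1/(\theta+2-\nu)}$ for $\beta=0$, and $u_*\approx h^{\alpha-1/2}$ for $\beta=1$. Thus $n^{-e_0}\approx u_*^2\ell_*$ and $n^{-e_1}=h^{2\gamma}\approx u_*^2/h$.

For the lower bound, take the first window with $N\le1$. Its level is $\approx u_*$. Use (6.16) with $b=\ell$ for $\beta=0$ and $b=h$ for $\beta=1$. The Kullback–Leibler divergence between the samples from $F_{J,+}$ and $F_{J,-}$ is at most $Cng_Wb\delta^2/u\le C$. The squared distance between the two estimands is of order $\delta^2b^{1-2\beta}\approx n^{-e_\beta}$. Le Cam's two-point bound gives $R_n\ge n^{-e_\beta+o(1)}$.

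For the upper bound, use (d) on all windows before $W_*$ and (e) afterwards. For $\beta=0$, a window costs at most
$$CvN^{1/3}\approx n^{-2/3}u^{(5-2\theta-\nu)/3}.$$
Since $2\theta+\nu\ge5$, this is at most $n^{o(1)}$ times its value at $u_*$, and that value is $\approx n^{-e_0}$. The same bound holds for $V$.

For $\beta=1$, take $\Lambda=n^\varepsilon$ in (6.9), with $p$ so large that the last term is negligible. We have
$$u\sqrt v\,h^{-3/2}\approx n^{-1/2}h^{-3/2}u^{(3-\theta)/2}.$$
Since $\theta\ge3$, this is at most $n^{o(1)}$ times its value at $u_*$, and that value is $\approx u_*^2/h$. The same bound holds for $V$, because $vh^{-2}=N^{-1/2}u\sqrt v\,h^{-3/2}$.

There are $O(s)$ windows. So (6.7) and Lemma 6.6 bound the risk by $n^{-e_\beta+\varepsilon+o(1)}$ for every $\varepsilon>0$. ∎

## 7. Conclusion and further research

Under Assumption 1 and for $\tau<\tau_\beta$, the local minimax MISE for CSC on the half-line is now known exactly, and it is attained without knowledge of the smoothness, the pivot or the monitoring density. The coefficient of difficulty remains the right measure of noise once it is stopped at $x_n$. Pinsker's constant applies when this coefficient converges or diverges slowly. For faster divergence, monotonicity changes the constant, and only nonlinear estimators attain the rate.

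Several questions remain open.

(i) For $\tau>0$ the constant is defined through $\Psi$, for which we have no closed form.

(ii) For $\tau\ge\tau_\beta$ only the exponent of the rate is established.

(iii) The estimator is a theoretical construction. Its dictionary is large, and its block rule comes from a minimax argument. A practical version is needed.

(iv) Assumption 1 excludes monitoring densities that vanish at the origin. It also excludes monitoring tails lighter than every power of $S_0$, such as normal monitoring of an exponential lifetime.

## References

[1] Antoniadis, A., Pensky, M. and Sapatinas, T. (2014). Nonparametric regression estimation based on spatially inhomogeneous data: minimax global convergence rates and adaptivity. *ESAIM: Probability and Statistics* 18 1–41.

[2] Barron, A., Birgé, L. and Massart, P. (1999). Risk bounds for model selection via penalization. *Probability Theory and Related Fields* 113 301–413.

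[3] Bingham, N., Goldie, C. and Teugels, J. (1987). *Regular Variation.* Cambridge: Cambridge University Press.

[4] Bouaziz, O., Brunel, E. and Comte, F. (2019). Nonparametric survival function estimation for data subject to interval censoring case 2. *Journal of Nonparametric Statistics* 31 952–987.

[5] Brunel, E. and Comte, F. (2009). Cumulative distribution function estimation under interval censoring case 1. *Electronic Journal of Statistics* 3 1–24.

[6] Donoho, D. and Johnstone, I. (1998). Minimax estimation via wavelet shrinkage. *Annals of Statistics* 26 879–921.

[7] Efromovich, S. (2021). Sharp minimax distribution estimation for current status censoring with or without missing. *Annals of Statistics* 49 568–589.

[8] Efromovich, S. (2022). Efficient nonparametric estimation of distribution for current status censoring. *Electronic Journal of Statistics* 16 998–1057.

[9] Efromovich, S. (2024). Nonparametric regression for current status censored response. *Electronic Journal of Statistics* 18 4916–4991.

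[10] Efromovich, S. and Pinsker, M. (1996). Sharp-optimal and adaptive estimation for heteroscedastic nonparametric regression. *Statistica Sinica* 6 925–942.

[11] Gaïffas, S. (2005). Convergence rates for pointwise curve estimation with a degenerate design. *Mathematical Methods of Statistics* 14 1–27.

[12] Golubev, G. (1991). LAN in problems of nonparametric estimation of functions and lower bounds for quadratic risks. *Theory of Probability and its Applications* 36 152–157.

[13] Groeneboom, P., Jongbloed, G. and Witte, B. (2010). Maximum smoothed likelihood estimation and smoothed maximum likelihood estimation in the current status model. *Annals of Statistics* 38 352–387.

[14] Groeneboom, P. and Wellner, J. (1992). *Information Bounds and Nonparametric Maximum Likelihood Estimation.* Basel: Birkhäuser.

[15] Nemirovski, A. (2000). Topics in non-parametric statistics. In *Lectures on Probability Theory and Statistics*, Lecture Notes in Mathematics 1738, 85–277. Berlin: Springer.

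[16] Nemirovskii, A., Polyak, B. and Tsybakov, A. (1985). Rate of convergence of nonparametric estimates of maximum-likelihood type. *Problems of Information Transmission* 21 258–272.

[17] Parzen, E. (1979). Nonparametric statistical data modeling. *Journal of the American Statistical Association* 74 105–121.

[18] Pinsker, M. (1980). Optimal filtering of square integrable signals in Gaussian white noise. *Problems of Information Transmission* 16 120–133.
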